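# A Critical Exponent: Bit-Depth versus Measurement-Rate for Compressible Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

A compressive sensing (CS) system with a fixed bit-budget can take many coarse measurements or a few fine ones. Laska and Baraniuk argued that the signal-to-noise ratio (SNR) decides which is better, and suggested that the tail of a compressible signal acts as noise. We determine, up to factors depending only on $p$, the minimax mean squared error over the weak $\ell_p$ ball of $\mathbb R^N$, $0<p<2$. The result covers every bit-depth, every number of measurements up to $N/2$, and white Gaussian signal noise of any power. The minimum is over randomized non-adaptive systems, designed for the given $p$ and noise power, whose scalar quantizers have interval cells. The error is the expected error for the worst fixed signal.

The answer changes at $p=2/3$. For $p>2/3$, one-bit measurements are within a constant factor of unquantized ones at every SNR, and without noise they attain the metric entropy bound. For $p\le 2/3$ and budgets $\mathfrak B=\lfloor N^\theta\rfloor$, $0<\theta<1$, we locate the SNR above which one bit ceases to be order-optimal. For these budgets and without noise, the required bit-depth is asymptotically $(1/p-3/2)\log_2\mathfrak B$ when $p<2/3$ and $\frac12\log_2\log\mathfrak B$ when $p=2/3$. In both cases, no bit-depth attains the entropy bound.

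## 1 Introduction

A digital CS system mixes a noisy signal linearly and rounds each result. We model it as

$$y_i=\mathcal Q_i(\langle\phi_i,x+n\rangle),\qquad i=1,\dots,M, \tag{1}$$

where $x\in\mathbb R^N$, the $\phi_i$ are the rows of a matrix $\Phi$, and $n\sim\mathcal N(0,\sigma^2I_N)$ is *signal noise*. Each quantizer $\mathcal Q_i$ divides the line into at most $2^B$ intervals. We write $\nu^2=N\sigma^2$ for the noise energy. Under a bit-budget $MB\le\mathfrak B$, the designer must trade the number of measurements $M$ against the bit-depth $B$.

Laska and Baraniuk [1] studied this tradeoff for sparse signals, using an upper bound for oracle-assisted least squares together with simulations. They found a *measurement compression* (MC) regime at high input SNR (ISNR), where large $B$ is preferable. At low ISNR they found a *quantization compression* (QC) regime, where even $B=1$ can be best. They also suggested that poor compressibility has the same effect as low ISNR.

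The standard model of compressibility is the weak $\ell_p$ ball

$$\mathcal W_p=\{x\in\mathbb R^N:\ |x|_{(j)}\le j^{-1/p}\text{ for all }j\},\qquad 0<p<2,$$

where $|x|_{(j)}$ is the $j$-th largest magnitude in $x$. The largest signal energy in this class is of order one, so $\nu^{-2}$ plays the role of the ISNR.

If we recover $K$ coefficients and treat the others as noise, the tail has energy of order $K^{1-2/p}$. Balancing this against a quantization error $4^{-B}$, as in [1], suggests $B\approx(1/p-1/2)\log_2K$ when $\nu=0$. By that reasoning, every class $\mathcal W_p$ enters the MC regime as the budget grows.

A second rough calculation predicts something different. The quantizers supply about $M2^B$ thresholds in total. Suppose that we knew the order of the coefficients and could spend $L_j$ thresholds on the $j$-th largest. The quantization error would then be

$$\min_{\sum_j L_j=M2^B}\ \sum_{j\le K}\frac{j^{-2/p}}{L_j^2}=\frac{S_K^3}{(M2^B)^2},\qquad S_K:=\sum_{j\le K}j^{-2/(3p)}. \tag{2}$$

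For $p>2/3$ and $K\le M$, this is at most a constant times the tail energy, even when $B=1$.

Calculation (2) is not obviously an upper bound, because a non-adaptive encoder does not know where the large coefficients are. It is not obviously a lower bound either, because a threshold on a linear combination might serve many coefficients at once. We prove that it is nevertheless correct in both directions. For the upper bound, we quantize nested sums and isolate each large coefficient by subtraction. For the lower bound at $p=2/3$, we use a heavy-tailed prior under which a threshold effectively serves only a bounded number of coefficients.

Section 2 reviews earlier work, and Section 3 states the main results. Section 4 describes an order-optimal system and works out the regimes. Section 5 discusses the scope of the results. The proofs of the two theorems are in the appendices.

## 2 Background

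### 2.1 CS of compressible signals

Without noise or quantization, $M$ measurements recover $\mathcal W_p$ with squared error of order $(\log(eN/M)/M)^{2/p-1}$; see [2], [3], [4]. Lower bounds for randomized measurements were given by Do Ba, Indyk, Price and Woodruff [5] for sparse recovery, and by Kunsch and Wnuk [6] for $\ell_p$ balls. Candès and Davenport [7] showed that no matrix avoids the loss caused by noise in an underdetermined system. The first term of our error formula is of this known kind. We include a short proof of the version we need.

An unrestricted encoder can inspect $x$ before choosing its $\mathfrak B$ bits. For $\log N\le\mathfrak B\le N$, its optimal worst-case squared error on $\mathcal W_p$ has order

$$\left(\frac{\log(eN/\mathfrak B)}{\mathfrak B}\right)^{2/p-1}; \tag{3}$$

see [8], [9]. We call (3) the *entropy bound* and use it only as a benchmark. Candès and Romberg [10] showed that quantized random measurements approach this benchmark within logarithmic factors. Our results show when such a loss is necessary.

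### 2.2 Scalar quantized and 1-bit CS

Counting quantization cells shows that the squared error for $K$-sparse signals in the unit ball is at least of order $(K/(M2^B))^2$ [11], [12], [13]. Chen and Yuan [13] attain this up to logarithmic factors. Slawski and Li [14] analyze the bit-depth tradeoff for Gaussian matrices with a linear decoder.

For compressible signals, the known one-bit rates are polynomially worse than (3). On the $\ell_1$ ball, the squared error obtained in [13] is $M^{-2/3}$ up to logarithms, whereas (3) decays as $M^{-1}$. Chen, Mazumdar and Yuan [15] prove a lower bound of $M^{-2(2-p)/(2+p)}$, up to logarithms, for $p\le1$. Their bound concerns sub-Gaussian matrices and simultaneous recovery of all signals. We allow every matrix and measure the expected error for each fixed signal. In that per-signal setting, Nakos [16] obtains squared error $O(\text{tail energy})+\delta$ with a number of sign measurements that grows as $K/\delta^2$.

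Our construction uses several familiar tools:

- signed hashing and medians [17];
- dyadic sums [18], used for one-bit support identification in [16];
- a geometric sequence of sparsity levels [19];
- separate location and estimation stages [20];
- companding [21].

## 3 Analysis of Quantized CS Systems with Compressible Signals

An $(M,B)$ *system* consists of a matrix and quantizers as in (1), together with an arbitrary decoder. These may depend on $p$, $N$ and $\nu$. They may also be jointly random, independently of the signal and the noise. Define

$$\mathcal E(M,B)=\inf_{(M,B)\text{ systems}}\ \sup_{x\in\mathcal W_p}\mathbb E\|x-\widehat x\|_2^2 .$$

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $p$. Logarithms are natural unless marked otherwise.

The cost in measurements of locating $k$ coefficients will be

$$\psi(k)=k\log(eN/k)\,\bigl(1+\nu^2k^{2/p-1}\bigr).$$

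For real $M>0$, let $K(M)$ be the largest integer $k\in[1,N]$ with $\psi(k)\le M$. Set $K(M)=1$ if there is no such integer. Appendix A proves our main result.

**Theorem 1.** *Let $0<p<2$, $\nu\ge0$, $B\ge1$ and $1\le M\le N/2$, and put $K=K(M)$. Then*

$$\mathcal E(M,B)\ \asymp\ K^{1-2/p}+\frac{S_K^3}{(M2^B)^2}. \tag{4}$$

*Equivalently,*

$$\mathcal E(M,B)\ \asymp\ K^{1-2/p}+\begin{cases}0,&p>2/3,\\ \log^3(eK)\,(M2^B)^{-2},&p=2/3,\\ (M2^B)^{-2},&p<2/3.\end{cases}$$

*The lower bound of order $K^{1-2/p}$ also holds for unquantized measurements.*

The first term of (4) accounts for undersampling and noise folding, and it does not involve $B$. The second is the allocation error (2). The two forms agree because $S_K$ has order $K^{1-2/(3p)}$, $\log(eK)$ or $1$ in the three cases, and $K\le M$.

The cube of the logarithm matters at $p=2/3$. Counting cells in a coordinate cube contained in $\mathcal W_{2/3}$ gives only $(M2^B)^{-2}$, whatever the dimension of the cube. When $\nu=0$ and $M=\lfloor N^\theta\rfloor$ with $0<\theta<1$, the first term of (4) is already of order $\log^2M/M^2$. To decide which regime contains $p=2/3$, one must therefore know whether the power of the logarithm exceeds two.

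We now fix a budget $\mathfrak B\le N/2$ and write

$$\mathcal E^\star=\min_{1\le B\le\mathfrak B}\mathcal E(\lfloor\mathfrak B/B\rfloor,B),\qquad D(M)=K(M)^{1-2/p},\qquad \Gamma=\frac{S_{K(\mathfrak B)}^3}{\mathfrak B^2D(\mathfrak B)}.$$

Up to a constant, $\Gamma$ is the ratio of the two terms of (4) for a one-bit system. The next theorem, proved in Appendix B, shows that this number determines the regime.

**Theorem 2.** *Let $0<p<2$, $\nu\ge0$ and $1\le\mathfrak B\le N/2$.*

*(a) We have $\mathcal E(\mathfrak B,1)\lesssim(1+\Gamma)\mathcal E^\star$. If $p>2/3$, then $\Gamma\lesssim1$.*

*(b) Let $0<\varepsilon\le1/4$, and suppose that $\Gamma$ exceeds a constant depending only on $p$ and $\varepsilon$. Then*

$$\mathcal E^\star\asymp D(\mathfrak B/\log\Gamma).$$

*The bit-depth $\lceil(\frac12+\varepsilon)\log_2\Gamma\rceil$ attains this order. Every bit-depth $B\le(\frac12-\varepsilon)\log_2\Gamma$ has error at least $\Gamma^\varepsilon\mathcal E^\star$.*

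Along any sequence of problems with fixed $p$, one bit is thus order-optimal exactly when $\Gamma$ stays bounded. When $\Gamma\to\infty$, the least order-optimal bit-depth is $(\frac12+o(1))\log_2\Gamma$. We take these two cases as the order-of-magnitude meanings of the QC and MC regimes.

## 4 An Order-Optimal System

### 4.1 Setup

Choose $k=2^H$ and a real number $m$ with $\psi(k)\le m\le N$. The system will use $O(m)$ measurements. Put $z=x+n$ and

$$\tau_h=2^{-h/p},\qquad \Lambda_h=\log(eN/2^h),\qquad w_h=2^h+\nu^2\tau_h^{-2},$$

so that $w_h\Lambda_h=\psi(2^h)$.

**Screening.** For each $h=0,\dots,H$, run $2r_h-1$ independent rounds, where $r_h=\lceil\Lambda_h+8/p\rceil$. In each round, every coordinate of $z$ independently receives a random sign and one of $\lceil Aw_h\rceil$ equally likely buckets. Here $A$ is a large constant depending on $p$. Two comparators per bucket test whether its signed sum exceeds $4\tau_h$ in magnitude. Let $F_h$ be the set of coordinates whose bucket passes this test in at least $r_h$ rounds.

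**Nested sums.** Let $J=\lceil\log_2w_H\rceil$, which is at least $H$. Independently give each coordinate $i$ a random sign $\omega_i$ and a uniformly random leaf of a complete binary tree of depth $J$. The *value* of a node is the sum of $\omega_iz_i$ over the coordinates below it. Set

$$\eta=\frac{S_k}{m2^B},\qquad R_\ell=\tau_\ell+\nu2^{-\ell/2},\qquad L_\ell=\Bigl\lceil2^{3(J-\ell)/4}+\eta^{-1}\tau_\ell^{2/3}\,\mathbf 1_{\{\ell\le H\}}\Bigr\rceil .$$

To quantize a value $u$ at depth $\ell$, round $u/(R_\ell+|u|)$ toward zero to a multiple of $1/L_\ell$. Then invert the map $u\mapsto u/(R_\ell+|u|)$ to obtain $\widehat u$. This quantizer has $2L_\ell-1$ interval cells. We realize it by repeating the corresponding row of $\Phi$ and assigning at most $2^B-1$ cell boundaries to each copy. At most $1+4L_\ell2^{-B}$ copies are needed.

**Decoding.** Fix a coordinate $j$. Let $a_\ell$ be the value of its ancestor at depth $\ell$, and let $s_\ell$ be the value of that ancestor's sibling. Since $a_{\ell-1}=a_\ell+s_\ell$, we have $a_J=a_h-\sum_{\ell>h}s_\ell$ for every $h$. The leaf value $a_J$ is close to $\omega_jz_j$, so we form

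$$\omega_j\Bigl(\widehat a_h-\sum_{\ell=h+1}^J\widehat s_\ell\Bigr). \tag{5}$$

Let $\widetilde x_{j,h}$ be the median of (5) over $2r-1$ independent trees, where $r=\lceil20/p\rceil$. If $j$ belongs to no $F_h$, output $\widehat x_j=0$. Otherwise let $h(j)$ be the least $h$ with $j\in F_h$, and output $\widehat x_j=\widetilde x_{j,h(j)}$.

A coefficient of size about $\tau_h$ is thus read at depth $h$, where only $2^h$ nodes need a fine quantizer of that range. The other coefficients and the noise in that node are removed by subtracting deeper nodes, whose ranges are smaller.

### 4.2 Performance as a function of $\mathfrak B$

For the rest of this section, let $\mathfrak B=\lfloor N^\theta\rfloor$ with $0<\theta<1$ fixed and $N\to\infty$. Constants may now also depend on $\theta$. Since $\log(eN/k)\asymp\log\mathfrak B$ for $1\le k\le\mathfrak B$, for $M\le\mathfrak B$ we have

$$K(M)\asymp\max\left\{1,\ \min\left\{\frac M{\log\mathfrak B},\ \Bigl(\frac{M}{\nu^2\log\mathfrak B}\Bigr)^{p/2}\right\}\right\}. \tag{6}$$

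First let $\nu=0$. Then $\Gamma\asymp\log\mathfrak B$ for $p=2/3$, and $\Gamma=\mathfrak B^{2/p-3+o(1)}$ for $p<2/3$. Theorems 1 and 2 give the following table, in which errors are stated up to constants.

| Class | Best one-bit error | Best error $\mathcal E^\star$ | Least order-optimal $B$ |
|---|---|---|---|
| $p>2/3$ | $(\log\mathfrak B/\mathfrak B)^{2/p-1}$ | $(\log\mathfrak B/\mathfrak B)^{2/p-1}$ | $1$ |
| $p=2/3$ | $\log^3\mathfrak B/\mathfrak B^2$ | $(\log\mathfrak B\,\log\log\mathfrak B/\mathfrak B)^2$ | $(\frac12+o(1))\log_2\log\mathfrak B$ |
| $p<2/3$ | $\mathfrak B^{-2}$ | $(\log^2\mathfrak B/\mathfrak B)^{2/p-1}$ | $(\frac1p-\frac32+o(1))\log_2\mathfrak B$ |

The first row equals the entropy bound (3). In the second and third rows, the best system of the form (1) performs like an unrestricted encoder whose budget has been divided by $\log\log\mathfrak B$ and $\log\mathfrak B$, respectively.

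### 4.3 Performance as a function of ISNR

For $p>2/3$, one bit is order-optimal at every ISNR.

For $p<2/3$, the ratio $\Gamma$ is bounded exactly when $K(\mathfrak B)\lesssim\mathfrak B^{2p/(2-p)}$. For $p=2/3$, it is bounded exactly when $K(\mathfrak B)\lesssim\mathfrak B/\log^{3/2}\mathfrak B$. Both limits are $o(\mathfrak B/\log\mathfrak B)$. By (6), one bit is therefore order-optimal if and only if

$$\nu^{-2}\ \lesssim\ \begin{cases}\mathfrak B^{(2+p)/(2-p)}\log\mathfrak B,&p<2/3,\\ \mathfrak B^2(\log\mathfrak B)^{-7/2},&p=2/3.\end{cases}$$

The transition moves to higher ISNR as the budget grows, a trend that [1] observed in simulations with sparse signals.

## 5 Discussion

The tail of a compressible signal does push a system toward the QC regime, as suggested in [1]. With an optimally designed encoder, however, the effect is much stronger than the tail energy indicates. In the setting of Section 4.2, the coefficient of $\log_2\mathfrak B$ in the required bit-depth is $\max\{0,1/p-3/2\}$ rather than $1/p-1/2$. No choice of matrix, thresholds or decoder lowers it further.

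Our quantizers have nonzero thresholds that vary between measurements. When $\nu=0$ and $\|x\|_2\ge1/2$, pure sign measurements suffice to recover the direction of $x$. Draw $g\sim\mathcal N(0,I_N)$ and put $s=100\langle g,x\rangle$. With probability at least $0.98$ we have $1\le|s|\lesssim1$, and then $x/s\in\mathcal W_p$. The signs of the linear forms $s$ and $\langle\phi_i,x\rangle-t_is$ determine the comparison of $\langle\phi_i,x/s\rangle$ with a threshold $t_i\neq0$; ties have probability zero. Apply the one-bit system to $x/s$, correct the sign and normalize. By Markov's inequality, with probability at least $0.9$ this recovers $x/\|x\|_2$ with squared error at most a constant times (4).

The results have several limits. They do not resolve constant factors, which can decide between small bit-depths in a particular device. The construction uses $p$, $\nu$ and the basis in which the signal is compressible, and it assumes that no noise enters between mixing and quantization. We do not claim that one realization of the system works for all signals simultaneously. Finally, the quantization lower bound does not cover feedback or quantizers with disconnected cells.

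## Appendix A: Proof of Theorem 1

For a scalar random variable $V$, write $\|V\|_{L^r}=(\mathbb E|V|^r)^{1/r}$. We first record how $\psi$ and $K$ scale.

**Lemma 1.** *The function $\psi$ is increasing on $[1,N]$, and $\psi(\lambda k)\ge\frac12\sqrt\lambda\,\psi(k)$ whenever $1\le k\le\lambda k\le N$. Moreover, $K(M/\lambda)\ge K(M)/(8\lambda^2)$ for $\lambda\ge1$.*

*Proof.* Both $k\log(eN/k)$ and $k^{2/p-1}$ are increasing. The growth bound follows from

$$\log(eN/k)\le(1+\log\lambda)\log(eN/(\lambda k))\le2\sqrt\lambda\,\log(eN/(\lambda k)).$$

The last claim is trivial if $K(M)\le8\lambda^2$. Otherwise take $k=\lfloor K(M)/(4\lambda^2)\rfloor$. Then $k\ge K(M)/(8\lambda^2)$, and $\psi(k)\le\psi(K(M))/\lambda\le M/\lambda$. ∎

### A.1 Lemmas for the upper bound

Fix $x\in\mathcal W_p$ and use the notation of Section 4.1. For every $t>0$,

$$\#\{i:|x_i|>t\}\le t^{-p},\qquad \sum_i\min\{x_i^2,t^2\}\le\int_0^\infty\min\{u^{-2/p},t^2\}\,du=\frac{2\,t^{2-p}}{2-p}. \tag{7}$$

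All rounds and trees see the same noise, so we will condition on $n$. Put $\kappa=1+\|n\|_2^2/\nu^2$, or $\kappa=1$ if $\nu=0$. The identity $\mathbb E(\chi_N^2)^r=\prod_{i=0}^{r-1}(N+2i)$ gives

$$\|\kappa\|_{L^r}\le2+2r/N \tag{8}$$

for integers $r\ge1$. Also, since $w_h\Lambda_h\le m\le N$,

$$\sigma^2\le\tau_h^2/\Lambda_h\le\tau_h^2\qquad(0\le h\le H). \tag{9}$$

**Lemma 2.** *Let $U=\sum_{i\ne j}b_i\omega_iz_i$, where the $b_i$ are Bernoulli with mean $1/w$, the $\omega_i$ are random signs, and all are independent of each other and of $n$. There is a constant $C_0$, depending only on $p$, such that*

$$\mathbb P(|U|>t\mid n)\le C_0\kappa\,\frac{t^{-p}+\nu^2t^{-2}}{w}\qquad(t>0).$$

*Proof.* By (7), the probability that $b_i=1$ for some $i$ with $|x_i|>t$ is at most $t^{-p}/w$. The sum over the remaining coordinates has conditional second moment at most

$$\frac2w\left(\frac{2\,t^{2-p}}{2-p}+\|n\|_2^2\right).$$

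Apply Chebyshev's inequality. ∎

Next we bound the two kinds of screening error.

**Lemma 3.** *If $A$ is large enough in terms of $p$, then for $0\le h\le H$,*

$$\mathbb P(j\in F_h)\le3(2^h/N)^2\quad\text{if }|x_j|\le\tau_h,$$

$$\mathbb P(j\notin F_h)\lesssim(1+|x_j|/\tau_h)^{-8}\quad\text{for every }j.$$

*Proof.* In each round, the bucket of $j$ has value $\pm z_j+U$, with $U$ as in Lemma 2. For $t\ge\tau_h$, that lemma gives

$$\mathbb P(|U|>t\mid n)\le C_0\kappa(\tau_h/t)^p/A.$$

Since $r_h\lesssim N$, (8) lets us choose $A$ so that $4C_0\|\kappa\|_{L^{r_h}}/A\le e^{-2}$. The rounds are independent given $n$. A union bound over sets of $r_h$ rounds, followed by averaging over $n$, yields

$$\mathbb P(|U|>t\text{ in at least }r_h\text{ rounds})\le e^{-2r_h}(\tau_h/t)^{pr_h}\le(2^h/N)^2(\tau_h/t)^8. \tag{10}$$

Suppose that $|x_j|\le\tau_h$ and $j\in F_h$. Then either $|n_j|>2\tau_h$, or the event in (10) occurs with $t=\tau_h$. By (9), the first alternative has probability at most $2e^{-2\Lambda_h}$. This proves the first bound.

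The second bound is trivial if $|x_j|\le8\tau_h$. Otherwise put $t=|x_j|/4$. If $j\notin F_h$, then in at least $r_h$ rounds

$$|n_j|+|U|\ge|x_j|-4\tau_h>2t.$$

So either $|n_j|>t$, or the event in (10) occurs. The first alternative has probability at most $105(\tau_h/t)^8$, by (9) and the Gaussian eighth moment. ∎

We now bound the error of the tree estimate for a fixed starting depth.

**Lemma 4.** *Put $\delta_h=\tau_H+\eta\tau_h^{1/3}$. For every $j$ and $0\le h\le H$,*

$$\|\widetilde x_{j,h}-x_j\|_{L^4}\lesssim\delta_h\,(1+|x_j|/\tau_h)^2 .$$

*Proof.* Let $\Delta_\ell=R_\ell/L_\ell$. At depth $\ell$, the rounding rule gives $|\widehat u|\le|u|$ and

$$\frac{R_\ell\,|u-\widehat u|}{(R_\ell+|u|)(R_\ell+|\widehat u|)}\le\frac1{L_\ell}.$$

Hence for every real $u$, including those in the two unbounded cells,

$$|u-\widehat u|\le\Delta_\ell(1+|u|/R_\ell)^2. \tag{11}$$

The choice of $J$ gives $\nu2^{-\ell/2}\le\tau_H2^{(J-\ell)/2}$. We also have $\tau_\ell\le\tau_H$ for $\ell\ge H$. It follows that

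$$R_J\le2\tau_H,\qquad \Delta_\ell\le2\tau_H2^{-(J-\ell)/4}+\eta\tau_\ell^{1/3}. \tag{12}$$

Consider one tree, and write $a_\ell=\omega_jz_j+U_\ell$. Given the leaf of $j$, both $U_\ell$ and $s_\ell$ have the form in Lemma 2 with $w=2^\ell$. If $V$ is either of them, then $\mathbb P(|V|>\lambda R_\ell\mid n)\le2C_0\kappa\lambda^{-p}$ for $\lambda\ge1$. With $q=p/4$, integration gives

$$\mathbb E\bigl[(1+|V|/R_\ell)^{2q}\mid n\bigr]\lesssim\kappa. \tag{13}$$

Let $e$ be the difference between (5) and $z_j$, and put $\beta=1+|z_j|/\tau_h$. Since $R_h\ge\tau_h$, (11) gives

$$|e|\le R_J\Bigl(1+\frac{|U_J|}{R_J}\Bigr)^2+\beta^2\Delta_h\Bigl(1+\frac{|U_h|}{R_h}\Bigr)^2+\sum_{\ell>h}\Delta_\ell\Bigl(1+\frac{|s_\ell|}{R_\ell}\Bigr)^2 .$$

The function $t\mapsto t^q$ is subadditive. Using (13) and summing the geometric series from (12), we obtain

$$\mathbb E[|e|^q\mid n]\lesssim\kappa\beta^{2q}\Bigl(R_J^q+\sum_{\ell=h}^J\Delta_\ell^q\Bigr)\lesssim\kappa(\beta^2\delta_h)^q .$$

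If the median has error above some level, then so do at least $r$ of the $2r-1$ trees. The trees are independent given $n$, and $qr\ge5$. Markov's inequality and a union bound therefore give

$$\mathbb P\bigl(|\widetilde x_{j,h}-z_j|>\lambda\beta^2\delta_h\mid n\bigr)\lesssim\kappa^r\lambda^{-5}\qquad(\lambda\ge1).$$

Thus $\mathbb E[|\widetilde x_{j,h}-z_j|^4\mid n]\lesssim\kappa^r\beta^8\delta_h^4$.

To average over $n$, use $\beta\le(1+|x_j|/\tau_h)(1+|n_j|/\tau_h)$, the Cauchy–Schwarz inequality, (8) and (9). Finally, $\|z_j-x_j\|_{L^4}\lesssim\sigma\le\tau_H\le\delta_h$. ∎

### A.2 Lemmas for the lower bound

In this subsection we fix the randomness of the system and bound its average error under a prior. Each prior is independent of the system, so the bounds extend to randomized systems by averaging.

The first lemma concerns unquantized measurements. It combines the geometric superposition of [5] with a Gaussian information bound as in [7]. The entropy identity in its proof is familiar from the theory of self-similar measures [22], and its last step is the van Trees argument [23].

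**Lemma 5.** *If $1\le M\le N/2$, then every estimator based on $\Phi(x+n)$ has worst-case mean squared error $\gtrsim K(M)^{1-2/p}$ on $\mathcal W_p$.*

*Proof.* By enlarging the row space, we may assume that $\Phi$ has $M$ orthonormal rows. Put $Y=\Phi(x+n)$, $K=K(M)$ and $k=3600(K+1)$.

*Case 1: $k\le N$.* Lemma 1 gives $\psi(k)\ge30\psi(K+1)>30M$.

Choose $k$ disjoint blocks of $b=\lfloor N/k\rfloor$ coordinates. Let $\xi$ have one nonzero entry $\pm1$ in each block, with independent uniform positions and signs. Let $\zeta$ be uniform on a centered Euclidean ball so small that $\|\zeta\|_2\le1/100$ and $\|\zeta\|_p\le1$. With independent copies of these vectors, set

$$x=a\sum_{t\ge0}4^{-t}(\xi_t+\zeta_t),\qquad a=ck^{-1/p}.$$

For a small enough $c=c(p)\le1$, subadditivity of $\|\cdot\|_p^{\min\{p,1\}}$ gives $\|x\|_p\le1$. Hence $x\in\mathcal W_p$.

The vector $\Phi x$ has bounded support and bounded density, so its differential entropy $\mathsf h(\Phi x)$ is finite. Moreover, $x=a(\xi_0+\zeta_0)+x'/4$, where $x'$ is independent of $(\xi_0,\zeta_0)$ and has the law of $x$. Therefore

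$$I(\xi_0;Y)\le I(\xi_0,\zeta_0;\Phi x)=\mathsf h(\Phi x)-\mathsf h(\Phi x'/4)=M\log4 .$$

We also have $\mathbb E\,xx^T\preceq(4a^2k/N)I_N$. When $\nu>0$, the Gaussian channel bound gives

$$I(\xi_0;Y)\le\frac{\mathbb E\|\Phi x\|_2^2}{2\sigma^2}\le\frac{2Mk^{1-2/p}}{\nu^2}.$$

Combining the two bounds,

$$I(\xi_0;Y)\le\frac{4M}{1+\nu^2k^{2/p-1}}=\frac{4M}{\psi(k)}\,k\log(eN/k)<\frac2{15}\,k\log(eN/k). \tag{14}$$

Estimate each block of $\xi_0$ by the symbol nearest to the corresponding block of $\widehat x/a$. Let $P$ be the error probability averaged over the blocks. Suppose that $P\le0.1$. The blocks are independent, and the binary entropy of $0.1$ is less than $0.33$. Fano's inequality and concavity of entropy then give

$$I(\xi_0;Y)\ge k\bigl(0.9\log(2b)-0.33\bigr)\ge0.4\,k\log(2b)\ge\frac2{15}\,k\log(eN/k),$$

which contradicts (14). So $P>0.1$.

Distinct block symbols are at least $\sqrt2$ apart, and each block of $x/a$ lies within $0.35$ of the corresponding block of $\xi_0$. A wrongly decoded block therefore contributes at least $a^2/9$ to $\|x-\widehat x\|_2^2$. The mean squared error is at least $ka^2/90\gtrsim K^{1-2/p}$.

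*Case 2: $k>N$.* Put $a=N^{-1/p}$, and give $x$ the density

$$f(x)=\prod_ia^{-1}\cos^2\bigl(\pi x_i/(2a)\bigr)$$

on $[-a,a]^N\subset\mathcal W_p$. The score $g=-\nabla\log f$ satisfies $\mathbb E\,gg^T=(\pi/a)^2I_N$.

Let $v$ be a unit vector in $\ker\Phi$. Given $n$, the estimate is constant along lines parallel to $v$. Integration by parts on these lines gives $\mathbb E[\langle v,x-\widehat x\rangle\langle v,g\rangle]=1$, and hence $\mathbb E\langle v,x-\widehat x\rangle^2\ge a^2/\pi^2$. Summing over an orthonormal basis of the kernel gives an error of at least $Na^2/(2\pi^2)$. This is $\gtrsim K^{1-2/p}$ because $N<7200K$. ∎

The next lemma is the key to the critical case. It bounds the weighted rate at which one hyperplane crosses the coordinate lines through a heavy-tailed random point. The bound depends on neither the dimension nor the hyperplane. It rests on the classical fact that a sum of such variables is comparable to its largest term [24].

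**Lemma 6.** *Let $0<p<1$ and $u_0>0$. Let $x_1,\dots,x_N$ be independent, with $\mathbb P(x_i>u)=(u_0/u)^p$ for $u\ge u_0$, and let $f$ be their common density on $\mathbb R$. Fix $\phi\ne0$ and $t\in\mathbb R$. For each $j$ with $\phi_j\ne0$, put*

$$v_j=\frac{t-\sum_{i\ne j}\phi_ix_i}{\phi_j}.$$

*Then*

$$\sum_{j:\,\phi_j\ne0}\mathbb E[v_jf(v_j)]\le\frac{2p}{1-p}.$$

*Proof.* Discard the coordinates with $\phi_i=0$. Write

$$X_i=|\phi_i|x_i,\qquad \bar X_i=\max_{j\ne i}X_j,\qquad Z_i=\sum_{j\ne i}X_j,$$

with an empty maximum equal to zero. The quantities $v_i$, $\bar X_i$ and $Z_i$ do not depend on $x_i$.

Let $\mu$ be the measure on the hyperplane $\langle\phi,x\rangle=t$ that has density $\prod_if(x_i)/\|\phi\|_2$ with respect to surface measure. We may parametrize the hyperplane by the coordinates other than $i$, for any $i$. For nonnegative $G$, this gives

$$\int G\,d\mu=\frac1{|\phi_i|}\,\mathbb E\bigl[f(v_i)\,G(x_1,\dots,x_{i-1},v_i,x_{i+1},\dots)\bigr].$$

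We use this identity first for each term separately, and then for a coordinate at which $X_i$ is largest:

$$\begin{aligned}\sum_j\mathbb E[v_jf(v_j)]&=\int\sum_jX_j\,d\mu\ \le\ \sum_i\int\mathbf 1_{\{X_i\ge\bar X_i\}}(X_i+Z_i)\,d\mu\\&=\sum_i\mathbb E\Bigl[\mathbf 1_{\{|\phi_i|v_i\ge\bar X_i\}}\Bigl(v_if(v_i)+\frac{Z_i}{|\phi_i|}f(v_i)\Bigr)\Bigr].\end{aligned} \tag{15}$$

For $v<u_0$ we have $f(v)=0$. For $v\ge u_0$, direct integration gives

$$vf(v)=p\,\mathbb P(x_i>v),\qquad f(v)=(1+p)\,\mathbb E\bigl[x_i^{-1}\mathbf 1_{\{x_i>v\}}\bigr].$$

Let $E_i=\{X_i>\bar X_i\}$. These events partition the probability space up to a null set. If $|\phi_i|v_i\ge\bar X_i$ and $x_i>v_i$, then $E_i$ occurs. Conditioning on the coordinates other than $i$, we find that (15) is at most

$$p\sum_i\mathbb P(E_i)+(1+p)\sum_i\mathbb E\Bigl[\frac{Z_i}{X_i}\mathbf 1_{E_i}\Bigr]=p+(1+p)\sum_j\mathbb E\Bigl[\frac{X_j}{\bar X_j}\mathbf 1_{\{X_j<\bar X_j\}}\Bigr].$$

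Finally, for every $y>0$,

$$\mathbb E\bigl[x_j\mathbf 1_{\{x_j<y\}}\bigr]\le\frac p{1-p}\,y\,\mathbb P(x_j>y).$$

Apply this conditionally with $y=\bar X_j/|\phi_j|$. The last sum is then at most $\frac p{1-p}\sum_j\mathbb P(E_j)=\frac p{1-p}$. The total is at most $p+p(1+p)/(1-p)=2p/(1-p)$. ∎

We will also use an elementary bound. If a function $c$ on an interval $I$ is piecewise constant with at most $W$ interval pieces, then

$$\int_I(u-c(u))^2\,du\ge\frac{|I|^3}{12W^2}. \tag{16}$$

Indeed, a piece of length $l$ contributes at least $l^3/12$, and $l\mapsto l^3$ is convex.

**Lemma 7.** *If $p=2/3$ and $1\le K\le M\le N$, then $\mathcal E(M,B)\gtrsim\log^3(eK)/(M2^B)^2$.*

*Proof.* Condition on $n$ and reveal it to the decoder. The cell boundaries of the quantizers then form fewer than $M2^B$ hyperplanes in the variable $x$. Draw $x$ as in Lemma 6, with

$$\mathbb P(x_i>u)=\frac{u^{-2/3}}{20N},\qquad u\ge u_0=(20N)^{-3/2}.$$

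This prior is not supported on $\mathcal W_{2/3}$, so we count only errors that occur inside the class. Let $G_j$ be the event that, for every $i$, the $i$-th largest coordinate other than $x_j$ is at most $(2i)^{-3/2}$. This event is independent of $x_j$, and

$$\mathbb P(G_j^c)\le\sum_{i\ge1}\binom Ni\Bigl(\frac i{10N}\Bigr)^i\le\sum_{i\ge1}(e/10)^i<\frac12 .$$

If $G_j$ holds and $x_j\le1$, then $x\in\mathcal W_{2/3}$, because $2(i-1)\ge i$ for $i\ge2$.

Put $d=1+\lfloor\log_4K\rfloor$ and $I_\ell=[8^{-\ell},8^{1-\ell})$ for $1\le\ell\le d$. These intervals are disjoint and lie in $[u_0,1]$. On $I_\ell$ we have $f(u)\asymp32^\ell/N$ and $uf(u)\asymp4^\ell/N$.

Let $W_{j,\ell}$ be one plus the number of hyperplanes whose crossing point $v_j$ is defined and lies in $I_\ell$. Summing Lemma 6 over the hyperplanes gives

$$\frac1N\sum_{j,\ell}\mathbb E\bigl[4^\ell W_{j,\ell}\bigr]\lesssim4^d+M2^B\lesssim M2^B. \tag{17}$$

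Now fix the coordinates other than $j$. As $x_j$ runs through $I_\ell$, the estimate $\widehat x_j$ is piecewise constant with at most $W_{j,\ell}$ pieces, apart from finitely many points. By (16),

$$\begin{aligned}\mathbb E\bigl[\|x-\widehat x\|_2^2\,\mathbf 1_{\{x\in\mathcal W_{2/3}\}}\bigr]&\ge\sum_{j,\ell}\mathbb E\bigl[(x_j-\widehat x_j)^2\,\mathbf 1_{G_j}\mathbf 1_{\{x_j\in I_\ell\}}\bigr]\\&\gtrsim\frac1N\sum_{j,\ell}\mathbb E\bigl[\mathbf 1_{G_j}(4^\ell W_{j,\ell})^{-2}\bigr].\end{aligned} \tag{18}$$

Hölder's inequality gives

$$\frac d2\le\frac1N\sum_{j,\ell}\mathbb P(G_j)\le\Bigl(\frac1N\sum_{j,\ell}\mathbb E\bigl[\mathbf 1_{G_j}(4^\ell W_{j,\ell})^{-2}\bigr]\Bigr)^{1/3}\Bigl(\frac1N\sum_{j,\ell}\mathbb E\bigl[4^\ell W_{j,\ell}\bigr]\Bigr)^{2/3}.$$

Together with (17), this shows that the left side of (18) is $\gtrsim d^3/(M2^B)^2$. After averaging over $n$ and the system, that left side is at most the worst-case mean squared error on $\mathcal W_{2/3}$. Since $d\asymp\log(eK)$, the lemma follows. ∎

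### A.3 Completion of the proof

*Proof of Theorem 1, lower bound.* Lemma 5 supplies the first term of (4), with or without quantization. For $p>2/3$, this term dominates the second. For $p=2/3$, Lemma 7 supplies the second term.

For $p<2/3$, take $x=(u,0,\dots,0)$ with $u$ uniform on $[0,1]$. Given $n$ and the system, the thresholds divide $[0,1]$ into at most $1+M(2^B-1)\le M2^B$ intervals. By (16), the error is at least $(M2^B)^{-2}/12$.

*Proof of Theorem 1, upper bound.* We first count the measurements in Section 4.1. By Lemma 1, screening uses at most a constant times

$$\sum_{h\le H}\psi(2^h)\lesssim\psi(k)\le m$$

measurements. Grouping the terms of $S_k$ dyadically gives

$$\sum_{\ell\le H}2^\ell\tau_\ell^{2/3}\le2S_k. \tag{19}$$

Since $2^J<2w_H\le2m$, each tree uses at most

$$\sum_{\ell\le J}2^\ell\bigl(1+4L_\ell2^{-B}\bigr)\lesssim2^J+2^{-B}S_k/\eta\lesssim m$$

measurements. The number of trees depends only on $p$. The total is therefore at most $C_1m$, for some $C_1=C_1(p)\ge1$.

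Next we bound the error. By the Cauchy–Schwarz inequality and Lemma 4,

$$\mathbb E\|x-\widehat x\|_2^2\lesssim\sum_jx_j^2\,\mathbb P(j\notin F_H)+\sum_{h=0}^H\delta_h^2\sum_j\mathbb P(h(j)=h)^{1/2}\Bigl(1+\frac{|x_j|}{\tau_h}\Bigr)^4 .$$

By Lemma 3 and (7), the first sum is $\lesssim\sum_j\min\{x_j^2,\tau_H^2\}\lesssim k^{1-2/p}$.

In the second sum, fix $h$ and split the coordinates into two groups.

- If $|x_j|\le\tau_h$, then $h(j)=h$ implies $j\in F_h$. By Lemma 3, each such term is $\lesssim2^h/N$.
- At most $2^h$ coordinates have $|x_j|>\tau_h$, and there are none when $h=0$. For these, $h(j)=h$ implies $j\notin F_{h-1}$. By Lemma 3 and $\tau_{h-1}=2^{1/p}\tau_h$, each such term is $\lesssim1$.

The inner sum is thus $\lesssim2^h$. Using (19) again,

$$\mathbb E\|x-\widehat x\|_2^2\lesssim k^{1-2/p}+\sum_{h\le H}2^h\bigl(\tau_H^2+\eta^2\tau_h^{2/3}\bigr)\lesssim k^{1-2/p}+\frac{S_k^3}{(m2^B)^2}. \tag{20}$$

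Finally, take $m=M/C_1$. Lemma 1 gives $K(m)\asymp K$. If $K(m)=1$, then $K\lesssim1$, and the estimate $\widehat x=0$ has error $\lesssim1\lesssim K^{1-2/p}$. Otherwise let $k$ be the largest power of two not exceeding $K(m)$. Then $\psi(k)\le m\le N$, $k\asymp K$ and $S_k\le S_K$, so (20) gives the upper bound in (4). ∎

## Appendix B: Proof of Theorem 2

Both $D(M)$ and $\mathcal E(M,B)$ are non-increasing in $M$. Theorem 1 therefore gives

$$\mathcal E^\star\gtrsim D(\mathfrak B),\qquad \mathcal E(\mathfrak B,B)\asymp(1+\Gamma4^{-B})D(\mathfrak B). \tag{21}$$

This proves the first claim of (a). For $p>2/3$ we have $S_K^3\lesssim K^{3-2/p}$, so $\Gamma\lesssim(K(\mathfrak B)/\mathfrak B)^2\le1$.

For (b), put $B_+=\lceil(\frac12+\varepsilon)\log_2\Gamma\rceil$ and $M_+=\lfloor\mathfrak B/B_+\rfloor$. Since $S_K\le K$ and $K(\mathfrak B)\le\mathfrak B$, we have $\Gamma\le\mathfrak B^{2/p}$. For large $\Gamma$ it follows that $B_+\le\mathfrak B$ and $M_+\ge\mathfrak B/(2B_+)$. The second term of (4) at $(M_+,B_+)$ is then at most

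$$4B_+^2\,\Gamma^{-2\varepsilon}D(\mathfrak B)\le D(\mathfrak B).$$

By Theorem 1 and Lemma 1,

$$\mathcal E(M_+,B_+)\asymp D(\mathfrak B/\log\Gamma)\lesssim(\log\Gamma)^{4/p}D(\mathfrak B). \tag{22}$$

If $B\le(\frac12-\varepsilon)\log_2\Gamma$, then (21) gives

$$\mathcal E(\lfloor\mathfrak B/B\rfloor,B)\ge\mathcal E(\mathfrak B,B)\gtrsim\Gamma^{2\varepsilon}D(\mathfrak B).$$

For large $\Gamma$, comparison with (22) shows that this error is at least $\Gamma^\varepsilon\mathcal E^\star$.

The minimizing bit-depth therefore exceeds $\frac14\log_2\Gamma$. Theorem 1 and Lemma 1 now give $\mathcal E^\star\gtrsim D(\mathfrak B/\log\Gamma)$, which matches (22). ∎
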